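# Polynomial-Time Approximation of Mean-Square Growth and $H_2$-Performance for Multi-Agent Systems with Independent Markov Links of Bounded Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $m$ links of a multi-agent system lose packets in bursts, the exact conditions for mean-square stability and $H_2$-performance consist of at least $2^m$ coupled linear matrix inequalities. We show that, up to an arbitrarily small relative error, polynomially many randomly generated inequalities suffice. The links must follow independent finite Markov chains with bounded mixing time and with non-zero probabilities bounded below. The graph and the linear agent dynamics are arbitrary. This gives a fully polynomial randomized approximation scheme for the mean-square growth rate, and one for the $H_2$-norm whose cost is also polynomial in the inverse stability margin. For bounded vertex degree and agent dimension, both schemes can be made deterministic. In the same model class, which admits non-identical agents, deciding stability exactly is #P-hard.

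## I. Introduction

A multi-agent system (MAS) with lossy communication is a jump linear system with one mode for each combination of link states. Any analysis method for large networks must avoid listing these modes.

For memoryless loss this is possible. One Lyapunov matrix serves all modes, and the required expectations can be evaluated link by link, see e.g. [1]. Hespe, Saadabadi, Datar, Werner and Tang [2] combined this with the decomposable systems framework of [3]. They obtained sufficient linear matrix inequalities (LMIs) for mean-square stability (MSS) and $H_2$-performance that scale linearly with the number of agents. Their paper ends with two aims: a complexity reduction without conservatism, and loss models more realistic than uniform Bernoulli loss.

The standard model of a bursty link is a Markov chain [4]. The exact theory [5] then uses a separate Lyapunov matrix for every mode. Xu, Mo and Xie [6] avoid the growth in the number of modes when all links fail together. For non-identical loss, both their exact and their sufficient conditions range over all joint link states.

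The scalable methods that we know of are not tight. Ogura and Preciado [7] replace an exponentially large test by sufficient conditions for almost sure stability of spreading processes. Hespe and Werner [8] obtain sufficient LMIs by treating temporally correlated transmission probabilities as uncertain. The test of [9] is stated as necessary and sufficient, but it examines each neighbourhood without the couplings that leave it. For instance, it accepts a long ring $x_i(k+1)=0.6\,(x_{i-1}(k)+x_{i+1}(k))$, whose neighbourhoods have spectral radius $0.6\sqrt2$ while the ring has spectral radius $1.2$. Direct simulation gives no guarantee either, because second moments can be dominated by exponentially rare loss patterns.

We therefore ask whether a network of Markov links can be analysed to any prescribed accuracy at polynomial cost.

### A. Contributions

The answer is affirmative for independent Markov channels with bounded mixing time and non-zero probabilities bounded below, provided that each term of the system matrices involves boundedly many channels. Nothing is assumed about symmetry, normality, norms or conditioning of these matrices.

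- Theorem 6 replaces the exponentially many LMIs by polynomially many sampled ones, with a two-sided error bound.
- Theorem 8, the main result, approximates the mean-square growth rate to relative error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$. It does the same for the $H_2$-norm, in time also polynomial in the inverse stability margin.
- Theorem 9 removes the randomness for sparse networks.
- Theorem 10 shows that exact stability analysis is #P-hard. It also shows that, under the randomized exponential time hypothesis, the exponent for the growth rate depends on the mixing time in a nearly optimal way. Both lower bounds use non-identical agents.

These are complexity results. The exponents we prove are large, and the linear scaling of [2] is not retained.

Replacing a large state space by a random sample is an idea of Rust [10] for discounted dynamic programming, where a contraction property controls additive errors. No contraction is given here, and an additive error can change the spectral radius of a non-normal operator drastically. All our errors are therefore multiplicative in the semidefinite order. Two facts make this possible. Lyapunov matrices of *logarithmic degree* in the link states suffice, and low-degree polynomials of Markov chains have comparable moments. For independent variables the second fact is Bonami's inequality [11]. Our proof uses the martingale method for logarithmic Sobolev inequalities [12]. Related concentration results for weakly dependent variables are in [13].

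### B. Outline

Section II sets up the model, and Section III establishes the two facts just mentioned. Section IV contains the main results. An example follows in Section V and conclusions in Section VI. Longer proofs are in the appendices.

## II. Problem Statement

### A. Notation and Definitions

We write $\|\cdot\|_F$ for the Frobenius norm and $r(\cdot)$ for the spectral radius. For families $Q=(Q(u))_u$ of symmetric matrices, $\succeq$ and $\succ$ are understood for every $u$. A linear operator $\mathcal T$ on finite families is *positive* if $Q\succeq0$ implies $\mathcal TQ\succeq0$. Positive operators have the following standard properties [14].

- **(P1)** $r(\mathcal T)=\lim_k\|\mathcal T^kI\|^{1/k}$, and $\mathcal TQ=r(\mathcal T)Q$ for some non-zero $Q\succeq0$.
- **(P2)** If $\mathcal TQ\preceq cQ$ for some $Q\succ0$, then $r(\mathcal T)\le c$. If $\mathcal TQ\succeq cQ$ for some non-zero $Q\succeq0$, then $r(\mathcal T)\ge c$.

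**Definition 1 (Degree).** Consider variables with values in finite sets. A *monomial* of degree $q$ is the indicator that $q$ prescribed variables take prescribed values. A function has *degree at most $q$* if it is a linear combination of monomials of degree at most $q$. Equivalently, it is a sum of functions of at most $q$ variables each. For matrices, this is meant entry-wise.

The degree of a product is at most the sum of the degrees, and fixing variables does not increase the degree.

### B. Jump Linear Systems for Modelling Bursty Packet Loss

There are $m$ channels. Channel $e$ has a state $\sigma_e(k)$ in a finite set $S_e$, and the mode is $\sigma(k)=(\sigma_e(k))_e\in\mathcal K:=\prod_eS_e$. The closed loop is

$$
G:\quad\begin{aligned}x(k+1)&=A_{\sigma(k)}x(k)+B_{\sigma(k)}w(k),\\ z(k)&=C_{\sigma(k)}x(k)+D_{\sigma(k)}w(k),\end{aligned}\qquad x(k)\in\mathbb R^n. \tag{1}
$$

**Assumption 1.** The channels are mutually independent Markov chains with transition matrices $P_e$ and stationary distributions $\pi_e$. There are a power of two $b\ge1$ and an $\eta\in(0,\tfrac12]$ such that, for all $e$:

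1. all entries of $\pi_e$ and all non-zero entries of $P_e,P_e^2,\dots,P_e^b$ are at least $\eta$;
2. $|P_e^b(s,s')/\pi_e(s')-1|\le\tfrac14$ for all $s,s'\in S_e$.

**Assumption 2.** The functions $u\mapsto A_u,B_u,C_u,D_u$ have degree at most $d$, where $d\ge1$.

*Remark.* Every finite irreducible aperiodic chain satisfies Assumption 1 for some $b$ and $\eta$. These constants describe a single channel and do not depend on the size of the network. Different channels may have different statistics.

In algorithmic statements, the input consists of the $P_e$ and the monomials of the system matrices, with rational data. Put $P=\bigotimes_eP_e$ and $\pi=\bigotimes_e\pi_e$. Let $\Phi_k=A_{\sigma(k)}\cdots A_{\sigma(1)}$, with $\Phi_0=I$.

**Definition 2 (Growth Rate and $H_2$-Norm).** For $\sigma(0)\sim\pi$, let

$$
\rho:=\lim_{k\to\infty}\big(\mathbb E\|\Phi_k\|_F^2\big)^{1/k},\qquad \|G\|_{H_2}^2:=\sum_{k\ge0}g_k,
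$$

where $g_0=\mathbb E\|D_{\sigma(0)}\|_F^2$ and $g_k=\mathbb E\|C_{\sigma(k)}\Phi_{k-1}B_{\sigma(0)}\|_F^2$ for $k\ge1$. The system is MSS if $\mathbb E\|x(k)\|^2\to0$ for $w=0$ and all initial conditions.

**Theorem 1 (Exact Condition for MSS [5]).** *Let $(\mathcal L_1Q)(u)=\sum_vP(u,v)A_v^TQ(v)A_v$. Then $\rho=r(\mathcal L_1)$. System (1) is MSS if and only if $\rho<1$, which holds if and only if there are $Q(u)\succ0$ with*

$$
\sum_{v\in\mathcal K}P(u,v)A_v^TQ(v)A_v-Q(u)\prec0\qquad\text{for all }u\in\mathcal K. \tag{2}
$$

### C. Multi-Agent Systems

The decomposable jump systems of [2] have $A_\sigma=I_N\otimes A^d+L_\sigma\otimes A^c$, and likewise for $B$, $C$ and $D$. Here $L_\sigma$ is the Laplacian of the links that currently deliver their packets. If delivery on each link is a function of one channel state, Assumption 2 holds with $d=1$. This remains true for directed or weighted graphs and for non-identical agents. Correlated opposing links can share one channel.

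In consensus problems only the disagreement is of interest. Since $L_\sigma\mathbf 1_N=0$, the differences $x_i-x_N$ obey a closed system of the form (1) with $d=1$, and the results are applied to that system.

## III. Lyapunov Matrices of Low Degree

Assumptions 1 and 2 hold from now on. Fix an accuracy $\delta\in(0,\tfrac14]$ and divide time into blocks of length

$$
\tau:=b\,\lceil\log_4(2m/\delta)\rceil .
$$

Let $\psi_e(k)=\max_{s,s'}|P_e^k(s,s')/\pi_e(s')-1|$, and let $\Pi_e$ be the matrix whose rows all equal $\pi_e$. The identity $P_e^{k+l}-\Pi_e=(P_e^k-\Pi_e)(P_e^l-\Pi_e)$ gives $\psi_e(k+l)\le\psi_e(k)\psi_e(l)$. Hence $\psi_e(\tau)\le\delta/(2m)$. Multiplying over the channels yields

$$
e^{-\delta}\le P^\tau(u,v)/\pi(v)\le e^{\delta}\qquad\text{for all }u,v\in\mathcal K. \tag{3}
$$

With the path $\sigma(1),\dots,\sigma(\tau)$ we associate

$$
\Phi:=\Phi_\tau,\qquad \Psi:=\sum_{k=1}^{\tau}\Phi_{k-1}^TC_{\sigma(k)}^TC_{\sigma(k)}\Phi_{k-1}.
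$$

Let $\mathbb E_u$ denote expectation given $\sigma(0)=u$, and define

$$
(\mathcal LQ)(u):=\mathbb E_u\big[\Phi^TQ(\sigma(\tau))\Phi\big],\qquad W(u):=\mathbb E_u[\Psi], \tag{4}
$$

$$
Q_s:=\sum_{j\ge0}s^{j+1}\mathcal L^jW,\qquad J(s):=\sum_u\pi(u)\operatorname{tr}\big(D_u^TD_u+B_u^TQ_s(u)B_u\big). \tag{5}
$$

By the Markov property, $\mathcal L=\mathcal L_1^\tau$ and

$$
r(\mathcal L)=\rho^\tau,\qquad J(s)=\sum_{k\ge0}g_ks^{\lceil k/\tau\rceil}. \tag{6}
$$

In particular, $J(1)=\|G\|_{H_2}^2$.

A *bridge* from $u$ to $v$ is the path conditioned on $\sigma(0)=u$ and $\sigma(\tau)=v$. Its channels are independent, and channel $e$ depends only on $(u_e,v_e)$. Let $\tilde{\mathbb E}_u$ denote expectation when we first draw $v\sim\pi$ and then a bridge from $u$ to $v$. Using $\tilde{\mathbb E}_u$ in (4) and (5) defines $\tilde{\mathcal L}$, $\tilde W$, $\tilde Q_s$ and $\tilde J$. Put $\tilde r=r(\tilde{\mathcal L})$.

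**Lemma 2 (Bridged System).**

1. *We have $e^{-\delta}\rho^\tau\le\tilde r\le e^\delta\rho^\tau$, and $J(e^{-\delta}s)\le\tilde J(s)\le J(e^\delta s)$ for all $s>0$.*
2. *$\tilde W$ has degree at most $2d\tau$. So does $\tilde{\mathcal L}Q$, whatever the family $Q$.*

*Proof.* By (3), the densities of the two path laws with respect to each other lie in $[e^{-\delta},e^\delta]$. Thus $e^{-\delta}\mathcal LQ\preceq\tilde{\mathcal L}Q\preceq e^\delta\mathcal LQ$ for $Q\succeq0$, and $e^{-\delta}W\preceq\tilde W\preceq e^\delta W$. Iteration and (P1) give the first claim.

For the second, fix $v$. The entries of $\Psi$ and $\Phi^TQ(v)\Phi$ are combinations of monomials in at most $2d\tau$ of the variables $\sigma_e(k)$. Under a bridge from $u$ to $v$, the expectation of such a monomial depends on $u_e$ only for the channels that occur in it. Averaging over $v$ preserves the degree, because the weights $\pi(v)$ do not depend on $u$. ∎

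**Corollary 3 (Converse Lyapunov Theorem).** *If $\rho\le e^{-\mu}$ with $\mu\in(0,1]$, then (2) has a solution $Q\succ0$ of degree at most $4db\lceil\log_4(8m/\mu)\rceil$.*

*Proof.* Take $\delta=\mu/4$, so that $e^\delta\tilde r<1$. Then $X=\sum_{j\ge0}e^{\delta j}\tilde{\mathcal L}^jI$ satisfies $X=I+e^\delta\tilde{\mathcal L}X$. Hence $X$ has degree at most $2d\tau$, and $\mathcal LX\preceq X-I$. The family $Q=\sum_{k=0}^{\tau-1}\mathcal L_1^kX$ satisfies $\mathcal L_1Q-Q=\mathcal LX-X\prec0$. Since $P$ is a product kernel, $\mathcal L_1$ raises the degree by at most $2d$. ∎

The next lemma limits how strongly a polynomial of low degree can concentrate on rare events. Define

$$
\kappa:=4(\log_2b+9)\big(1+\ln(1/\eta)\big).
$$

**Lemma 4 (Moment Comparison).** *Let $F\ge0$ have degree at most $q$ in the variables $\sigma_e(k)$, $1\le k\le\tau$. Then, for every $u\in\mathcal K$,*

$$
\mathbb E_u[F^4]\le e^{12\kappa q}\,(\mathbb E_u[F])^4 .
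$$

*The same inequality holds under $\pi$ for non-negative functions on $\mathcal K$ of degree at most $q$.*

*Proof.* See Appendix A. ∎

*Remark.* The exponent is linear in $q$ and independent of $m$ and $\tau$. We use the lemma with $q$ of order $\log(m/\delta)$, so the constant is polynomial in $m/\delta$.

## IV. Scalable Analysis with Bursty Packet Loss

### A. Sampled Analysis LMIs

Draw modes $u_0,\dots,u_R$ independently from $\pi$. For each ordered pair $i\ne j$, independently draw one bridge from $u_i$ to $u_j$, and let $\Phi_{ij}$ and $\Psi_{ij}$ be its matrices $\Phi$ and $\Psi$. The *sampled LMIs* in the variables $X_0,\dots,X_R\succ0$ are

$$
\frac1R\sum_{j\ne i}\big(\Phi_{ij}^TX_j\Phi_{ij}+\Psi_{ij}\big)-X_i\prec0,\qquad i=0,\dots,R, \tag{7a}
$$

$$
\frac1{R+1}\sum_{i=0}^R\operatorname{tr}\big(D_{u_i}^TD_{u_i}+B_{u_i}^TX_iB_{u_i}\big)<\gamma^2. \tag{7b}
$$

Write (7a) as $\hat{\mathcal L}X+\hat W-X\prec0$, and put $\hat r=r(\hat{\mathcal L})$. Define $\hat Q_s$ and $\hat J$ as in (5), with the average over $u_0,\dots,u_R$ in place of $\pi$.

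The LMIs (7) are feasible if and only if $\hat r<1$ and $\hat J(1)<\gamma^2$. Necessity follows from (P2) and the positivity of $(I-\hat{\mathcal L})^{-1}$. For sufficiency, take $X=(I-\hat{\mathcal L})^{-1}(\hat W+cI)$ with small $c>0$.

We need an elementary covariance estimate. Sharper results of this kind are in [15].

**Lemma 5 (Relative Sampling Error).** *Let $M\succeq0$ be a random $n\times n$ matrix with $\mathbb E(x^TMx)^4\le K(\mathbb E\,x^TMx)^4$ for all $x$, where $K\ge1$. The average $\bar M$ of $R$ independent copies satisfies $e^{-\delta}\mathbb EM\preceq\bar M\preceq e^\delta\mathbb EM$, except with probability at most $768\,n^4K/(R^2\delta^4)$.*

*Proof.* The matrix $M$ vanishes almost surely on the kernel of $\mathbb EM$. After restriction and a congruence, we may assume $\mathbb EM=I$. Put $Z=M-I$. From $\|Z\|_F\le\operatorname{tr}M+n$ and Minkowski's inequality, $\mathbb E\|Z\|_F^4\le16n^4K$. For independent centred copies, expanding the fourth power gives $\mathbb E\|\sum_iZ_i\|_F^4\le3R^2\,\mathbb E\|Z\|_F^4$. By Markov's inequality, $\|\bar M-I\|_F\le\delta/2$ with the stated probability. Finally, $e^{-\delta}\le1-\delta/2$ and $1+\delta/2\le e^\delta$. ∎

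**Theorem 6 (Mode Reduction).** *Under Assumptions 1 and 2, let $\delta\in(0,\tfrac14]$, $s>0$ and*

$$
R\ge4\cdot10^5\,n^4\delta^{-4}(8m/\delta)^{35\kappa db}. \tag{8}
$$

*With probability at least $9/10$, both of the following hold:*

1. *$e^{-3\delta}\rho^\tau\le\hat r\le e^{3\delta}\rho^\tau$;*
2. *if $e^{3\delta}s\rho^\tau<1$, then $e^{-\delta}J(e^{-2\delta}s)\le\hat J(s)\le e^\delta J(e^{2\delta}s)$.*

*Proof.* The sample only has to be accurate on four families, all of low degree and all independent of the sample.

*Sampling one family.* Let $Q\succeq0$ be a fixed family on $\mathcal K$ of degree at most $2d\tau$, let $\beta\in\{0,1\}$, and set

$$
M=\beta\Psi+\Phi^TQ(\sigma(\tau))\Phi .
$$

Each $x^TMx$ is non-negative and has degree at most $4d\tau$. By Lemma 4 and (3), under every $\tilde{\mathbb E}_u$ the hypothesis of Lemma 5 holds with the constant

$$
e^{5\delta}e^{48\kappa d\tau}\le K:=4(8m/\delta)^{35\kappa db}.
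$$

Given $u_i$, the $R$ bridges leaving $u_i$ are independent, and each has the law underlying $\tilde{\mathbb E}_{u_i}$. Identify $Q$ with its restriction $(Q(u_j))_j$ when applying $\hat{\mathcal L}$. Lemma 5 gives

$$
e^{-\delta}(\beta\tilde W+\tilde{\mathcal L}Q)(u_i)\preceq(\beta\hat W+\hat{\mathcal L}Q)_i\preceq e^{\delta}(\beta\tilde W+\tilde{\mathcal L}Q)(u_i), \tag{9}
$$

except with probability at most $p_0=768n^4K/(R^2\delta^4)$ for each $i$.

Similarly, let $f\ge0$ be a fixed function on $\mathcal K$ of degree at most $4d\tau$. Except with probability at most $p_0$,

$$
e^{-\delta}\,\mathbb E_\pi f\le\frac1{R+1}\sum_if(u_i)\le e^\delta\,\mathbb E_\pi f. \tag{10}
$$

Below we use (9) for four families and all $i$, and (10) for three functions. The total failure probability is at most $(4R+7)p_0\le11Rp_0<1/10$.

*Growth rate.* Suppose first that $\tilde r>0$. By (P1), there is a non-zero $Q^-\succeq0$ with $\tilde{\mathcal L}Q^-=\tilde rQ^-$. Also let

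$$
Q^+=\sum_{j\ge0}(e^\delta\tilde r)^{-j}\tilde{\mathcal L}^jI,
$$

so that $Q^+\succ0$ and $\tilde{\mathcal L}Q^+\preceq e^\delta\tilde rQ^+$. By Lemma 2, both families have degree at most $2d\tau$. Then (9) with $\beta=0$ gives

$$
\hat{\mathcal L}Q^-\succeq e^{-\delta}\tilde rQ^-,\qquad\hat{\mathcal L}Q^+\preceq e^{2\delta}\tilde rQ^+ .
$$

By (10) with $f=\operatorname{tr}Q^-$, the restriction of $Q^-$ is non-zero. Hence (P2) yields $e^{-\delta}\tilde r\le\hat r\le e^{2\delta}\tilde r$, and Lemma 2 proves claim 1.

If $\tilde r=0$, then $\rho=0$ and $\tilde{\mathcal L}^jI=0$ for some $j$. The product of the matrices $\Phi$ along any $j$ concatenated bridge paths of positive probability then vanishes. Thus $\hat r=0$.

*Performance.* Suppose $e^{3\delta}s\rho^\tau<1$. Then $s\hat r<1$ and $e^\delta s\tilde r<1$. For $t=e^{\pm\delta}s$, the family $\tilde Q_t$ satisfies $\tilde Q_t=t(\tilde W+\tilde{\mathcal L}\tilde Q_t)$, so it has degree at most $2d\tau$. By (9) with $\beta=1$,

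$$
(I-s\hat{\mathcal L})\tilde Q_{e^{-\delta}s}\preceq s\hat W\preceq(I-s\hat{\mathcal L})\tilde Q_{e^{\delta}s}.
$$

Applying the positive operator $(I-s\hat{\mathcal L})^{-1}$ gives $\tilde Q_{e^{-\delta}s}\preceq\hat Q_s\preceq\tilde Q_{e^\delta s}$ on the sample. Now use (10) with $f(u)=\operatorname{tr}(D_u^TD_u+B_u^T\tilde Q_t(u)B_u)$ for both values of $t$. This gives

$$
e^{-\delta}\tilde J(e^{-\delta}s)\le\hat J(s)\le e^\delta\tilde J(e^\delta s),
$$

and Lemma 2 proves claim 2. ∎

On the event of Theorem 6, (7a) is feasible whenever $\rho<e^{-3\delta/\tau}$ and infeasible whenever $\rho\ge e^{3\delta/\tau}$. The test is thus necessary and sufficient outside an arbitrarily thin band around the stability boundary.

### B. Approximating the Growth Rate and the $H_2$-Norm

Theorem 6 brackets $\hat J(1)$ between two exponentially weighted $H_2$-norms. To remove the weights, we must rule out that the impulse response carries most of its energy at exponentially late times. The reduced model itself gives such a bound. Let $H(t)=\sum_kg_ke^{tk}$.

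**Lemma 7 (Length of Transients).** *Let $\rho\le e^{-\mu}$ with $\mu\in(0,1]$. There is an explicit $\Gamma\ge12/\mu$, polynomially bounded in $m$, $n$ and $1/\mu$ for fixed $b,\eta,d$, such that*

$$
e^{-\Gamma|t|}H(0)\le H(t)\le e^{\Gamma|t|}H(0)\qquad\text{for }|t|\le1/\Gamma.
$$

*Proof.* See Appendix B. ∎

**Theorem 8 (Polynomial-Time Analysis).** *Fix $b$, $\eta$ and $d$. There are randomized algorithms that, given a system (1) satisfying Assumptions 1 and 2 and numbers $\varepsilon,\zeta\in(0,1)$, do the following with probability at least $1-\zeta$.*

1. *They compute $\rho$ up to a factor $e^{\pm\varepsilon}$, in time polynomial in the input size, $1/\varepsilon$ and $\ln(1/\zeta)$. The exponent is $O\big(db\log(2b)\log(1/\eta)\big)$.*
2. *Given also $\mu\in(0,1]$ with $\rho\le e^{-\mu}$, they compute $\|G\|_{H_2}^2$ up to a factor $e^{\pm\varepsilon}$, in time polynomial in the same quantities and $1/\mu$.*

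*Proof.* For claim 1, apply Theorem 6 with $\delta=\varepsilon/4$ and return $\hat r^{1/\tau}$, evaluated up to a factor $e^{\pm\varepsilon/4}$.

For claim 2, take $\delta=\varepsilon/(4\Gamma)$ and $s=1$, so that $e^{3\delta}\rho^\tau<1$. Since $\lceil k/\tau\rceil\le k$, Theorem 6 and (6) give

$$
e^{-\delta}H(-2\delta)\le\hat J(1)\le e^\delta H(2\delta).
$$

By Lemma 7, $\hat J(1)$ is within a factor $e^{\pm\varepsilon}$ of $H(0)=\|G\|_{H_2}^2$.

In both cases, the bound (8) is polynomial. Bridges are generated channel by channel: at time $k$, channel $e$ moves from $s$ to $s'$ with probability

$$
P_e(s,s')P_e^{\tau-k-1}(s',v_e)/P_e^{\tau-k}(s,v_e).
$$

Polynomially many random bits realize the whole sample up to total variation distance $1/10$. The operator $\hat{\mathcal L}$ is a rational matrix of order at most $(R+1)n^2$, with entries of polynomial bit length. We obtain $\hat r$ as the largest real root of its characteristic polynomial, and $\hat J(1)$ from one linear system. One run succeeds with probability at least $4/5$. The median of $O(\ln(2/\zeta))$ runs succeeds with probability at least $1-\zeta$. ∎

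### C. Deterministic Analysis of Sparse Networks

Let $\Delta\ge1$ bound the total number of monomials in each column of $A$. For the MAS of Section II-C, written in the agents' own coordinates, $\Delta$ is bounded in terms of the vertex degrees, the agent dimension and $\eta$.

**Theorem 9 (Deterministic Analysis).** *For fixed $b$, $\eta$, $d$ and $\Delta$, both tasks of Theorem 8 can be carried out deterministically, in time polynomial in the input size, $1/\varepsilon$ and, for the second task, $1/\mu$. Without a bound on $\Delta$, deterministic quasi-polynomial time suffices.*

*Proof.* See Appendix C. ∎

### D. Limits of Scalable Analysis

For Bernoulli channels and fixed $d$, MSS can be decided exactly in polynomial time from the matrix $\mathbb E[A_\sigma\otimes A_\sigma]$. Channel memory changes this. Below, the *randomized exponential time hypothesis* states that no bounded-error algorithm decides 3-SAT with $s$ clauses in time $2^{o(s)}$, see [16].

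**Theorem 10 (Lower Bounds).** *Consider systems (1) with $d=1$ and independent two-state channels.*

1. *Deciding MSS is #P-hard under Turing reductions, even for $b=2$, $\eta=\tfrac14$ and bounded $\Delta$.*
2. *Assume the randomized exponential time hypothesis, and let $c\in(0,1)$. No randomized algorithm approximates $\rho$ within a factor $2$ in time $(\text{input size})^{O(b^{1-c})}$, even when restricted to $\eta\ge1/b$.*

*Proof.* See Appendix D. ∎

*Remark.* For the systems in claim 2, Theorem 8 gives the exponent $O(b\log^2b)$. Both constructions are rings of non-identical agents in which each channel affects boundedly many links. We do not claim hardness for identical agents.

## V. Example: First-Order Consensus

Consider the agents

$$
x_i(k+1)=a\,x_i(k)+\frac a2\sum_j\alpha_{ij}(k)\big(x_j(k)-x_i(k)\big),\qquad a=\tfrac54,
$$

where the sum runs over the neighbours of $i$. Each undirected edge has one channel $\alpha_{ij}=\alpha_{ji}\in\{0,1\}$, which changes its state with probability $\frac14$ per step. Half of all packets are lost, and Assumption 1 holds with $b=2$ and $\eta=\frac14$.

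For two agents, the disagreement obeys $y(k+1)=a(1-\alpha_{12}(k))y(k)$. Its growth rate is $\frac34a^2=\frac{75}{64}>1$. Bernoulli loss of the same frequency gives $\frac12a^2=\frac{25}{32}<1$. A test that ignores channel memory can therefore accept an unstable network.

For a graph with $10^4$ such channels, (2) consists of $2^{10000}$ LMIs. The choice $\delta=0.01$ gives $\tau=22$. By Lemma 2, an eigenvalue problem on families of degree at most $44$ determines the growth rate to within $0.05\%$, whatever the graph. The worst-case sample size (8) is nevertheless far too large for a numerical demonstration.

## VI. Conclusions and Future Work

For independent Markov channels with fixed constants $b$ and $\eta$, and system matrices of bounded degree, the exponential number of modes does not prevent accurate mean-square analysis. The growth rate can be approximated to any relative accuracy at polynomial cost. So can the $H_2$-norm, given an inverse-polynomial stability margin. Exact stability analysis is #P-hard.

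Theorem 10 does not exclude a running time $f(b,\eta)$ times a polynomial of absolute degree, and such a bound would be the natural next step towards a practical method. It also remains open whether the exact problem is hard for identical agents.

## Appendix A. Proof of Lemma 4

Write $\operatorname{Ent}F=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$ and $c=2+2\ln(1/\eta)$. Statements about degrees and signs are meant almost surely. We use five standard facts [11], [17].

- **(E1)** $\operatorname{Ent}F=\mathbb E\operatorname{Ent}(F\mid\mathcal G)+\operatorname{Ent}\mathbb E[F\mid\mathcal G]$ for any $\sigma$-algebra $\mathcal G$.
- **(E2)** For independent $X_i$, we have $\operatorname{Ent}F\le\sum_i\mathbb E\operatorname{Ent}(F\mid X_j,\,j\ne i)$.
- **(E3)** If $f$ has degree at most $q$ in independent $X_i$, then $\sum_i\mathbb E\operatorname{Var}(f\mid X_j,\,j\ne i)\le q\,\mathbb Ef^2$. This follows from the Efron–Stein decomposition.
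- **(E4)** If all atoms have probability at least $\eta^2$, then $\operatorname{Ent}f^2\le c\operatorname{Var}f$. Indeed, with $g=f-\mathbb Ef$, Rothaus' lemma gives $\operatorname{Ent}f^2\le\operatorname{Ent}g^2+2\mathbb Eg^2$, and $g^2\le\eta^{-2}\mathbb Eg^2$.
- **(E5)** $\operatorname{Ent}F/\mathbb EF\le\operatorname{Ent}F^2/\mathbb EF^2$ for non-zero $F\ge0$. Indeed, $\varphi(t)=\ln\mathbb EF^t$ is convex, so $\operatorname{Ent}F^t/\mathbb EF^t=t\varphi'(t)-\varphi(t)$ is non-decreasing for $t>0$.

Let $F\ge0$ have degree at most $q$ in independent variables whose atoms have probability at least $\eta^2$. Then (E2)–(E5) give

$$
\operatorname{Ent}F\le cq\,\mathbb EF. \tag{11}
$$

Steps 1 and 2 extend this to the law underlying $\mathbb E_u$, in the form

$$
\operatorname{Ent}F\le\kappa q\,\mathbb EF. \tag{12}
$$

*Step 1: times divisible by $b$.* Let $Y_e(j)=\sigma_e(jb)$ for $1\le j\le L:=\tau/b$. We claim that every real $f$ of degree at most $q$ in these variables satisfies

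$$
\operatorname{Ent}f^2\le9cq\,\mathbb Ef^2. \tag{13}
$$

First consider one channel and an arbitrary $f$, and drop the index $e$. The kernel $T=P^b$ satisfies $\frac34\pi\le T(s,\cdot)\le\frac54\pi$. Put $f_j=(\mathbb E[f^2\mid Y_{\le j}])^{1/2}$. By (E1) and (E4),

$$
\operatorname{Ent}f^2\le c\sum_{j=1}^L\mathbb E\operatorname{Var}(f_j\mid Y_{<j}). \tag{14}
$$

Fix $j$ and couple two copies $Y,Y'$ of the chain, continued beyond time $L$. They agree before time $j$ and take conditionally independent steps at time $j$. At each later time we toss a coin with heads probability $\frac34$. On heads, both copies move to a common sample from $\pi$. On tails, they move according to the stochastic matrix $4T-3\Pi$, together if they agree and independently otherwise.

Given both paths up to time $j$, each copy continues as a Markov chain with kernel $T$. The triangle inequality in conditional $L^2$ therefore gives

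$$
\mathbb E\operatorname{Var}(f_j\mid Y_{<j})=\tfrac12\mathbb E\big(f_j(Y)-f_j(Y')\big)^2\le\tfrac12\mathbb E\big(f(Y)-f(Y')\big)^2 .
$$

Let $j+\Lambda$ be the time of the first heads, and let $I_{j,l}=\{j,\dots,j+l-1\}\cap\{1,\dots,L\}$. Put $h_l=f-\mathbb E[f\mid Y(i),\,i\notin I_{j,l}]$. On the event $\Lambda=l$, the two copies agree at all times in $\{1,\dots,L\}\setminus I_{j,l}$, so $f(Y)-f(Y')=h_l(Y)-h_l(Y')$.

Given $Y$, the coins are independent, and the coin at time $i$ shows tails with probability

$$
1-\frac{3\pi(Y(i))}{4T(Y(i-1),Y(i))}\le\frac25 .
$$

Hence $\Pr(\Lambda=l\mid Y)\le(2/5)^{l-1}$. By the symmetry between the two copies,

$$
\mathbb E\operatorname{Var}(f_j\mid Y_{<j})\le2\sum_{l\ge1}\mathbb E\big[h_l(Y)^2\mathbf 1_{\Lambda=l}\big]\le2\sum_{l\ge1}(2/5)^{l-1}\,\mathbb Eh_l^2. \tag{15}
$$

Return to $m$ channels. Let $V_{e,j,l}$ be the expected conditional variance of $f$ given all variables except $Y_e(i)$, $i\in I_{j,l}$. Applying (E2) across the channels, and then (14) and (15), gives

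$$
\operatorname{Ent}f^2\le2c\sum_{l\ge1}(2/5)^{l-1}\sum_{e,j}V_{e,j,l}.
$$

Fix $l$ and a residue class of $j$ modulo $l+1$. The corresponding intervals are separated by at least one time index. Given all variables outside these intervals, the blocks $(Y_e(i))_{i\in I_{j,l}}$ are therefore independent. The function $f$ has degree at most $q$ in these blocks. By (E3), the class contributes at most $q\,\mathbb Ef^2$ to the inner sum. Since $2\sum_{l\ge1}(l+1)(2/5)^{l-1}=80/9<9$, we obtain (13).

*Step 2: the remaining times.* For $0\le l\le l^*:=\log_2b$, let $\mathcal G_l$ be generated by the $\sigma(k)$ with $k$ divisible by $2^l$. Put $F_l=\mathbb E[F\mid\mathcal G_l]$.

Given $\mathcal G_l$, the segments of the channels between consecutive multiples of $2^l$ are independent. The law of each depends only on its two end points. A monomial of degree $q$ meets at most $q$ segments, so $F_l$ has degree at most $2q$ for every $l$.

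Now let $l<l^*$. Given $\mathcal G_{l+1}$, the variables $\sigma_e(k)$ at odd multiples $k$ of $2^l$ are independent. Their non-zero probabilities have the form

$$
P_e^{2^l}(s,s')\,P_e^{2^l}(s',s'')/P_e^{2^{l+1}}(s,s'')\ge\eta^2 .
$$

Thus (11) gives $\mathbb E\operatorname{Ent}(F_l\mid\mathcal G_{l+1})\le2cq\,\mathbb EF$. By (13) with $f=F_{l^*}$, and by (E5), we also have $\operatorname{Ent}F_{l^*}\le18cq\,\mathbb EF$. Summing with (E1) proves (12), because $\kappa=c(2l^*+18)$.

*Step 3: moments.* Normalize $F$ so that $\mathbb EF^4=1$. By (12) applied to $F^4$, we have $\operatorname{Ent}F^4\le4\kappa q$. Jensen's inequality for the probability density $F^4$ gives

$$
\mathbb EF=\mathbb E\big[F^4F^{-3}\mathbf 1_{F>0}\big]\ge\exp\big(-\tfrac34\operatorname{Ent}F^4\big)\ge e^{-3\kappa q}.
$$

This is the claim. Under $\pi$, use (11) in place of (12). ∎

## Appendix B. Proof of Lemma 7

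In this proof, $\delta=\mu/12$, $\tau$ is the corresponding block length, and $R$ is the smallest integer satisfying (8). Put $\nu=(R+1)n^2$, $s_1=e^{-2\delta}$ and $s_2=e^{3\delta}$. Note that $e^{3\delta}s_2\rho^\tau\le e^{-\mu/2}$.

With probability at least $4/5$, the conclusions of Theorem 6 hold for both $s_1$ and $s_2$. Fix such a sample. Then

$$
s_2\hat r\le e^{-\mu/2},\qquad\hat J(s_1)\le e^\delta J(1),\qquad J(e^\delta)\le e^\delta\hat J(s_2). \tag{16}
$$

Let $\chi(s)=\det(I-s\hat{\mathcal L})$. By Cramer's rule, $p=\chi\hat J$ is a polynomial of degree at most $\nu$. On the circle $|s|=s_1$ we have $|\chi(s)|\le2^\nu$. We also have $|\hat J(s)|\le\hat J(s_1)$ there, since the Taylor coefficients of $\hat J$ are non-negative. The maximum principle for $p(s)/s^\nu$ outside this circle gives

$$
|p(s_2)|\le(2s_2/s_1)^\nu\hat J(s_1).
$$

Moreover, $|\chi(s_2)|\ge(1-e^{-\mu/2})^\nu\ge(\mu/3)^\nu$. Together with (6) and (16), this yields

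$$
H(\delta/\tau)\le J(e^\delta)\le e^{2\delta}\big(6e^{5\delta}/\mu\big)^\nu J(1)\le(11/\mu)^\nu H(0).
$$

If $H(0)=0$, then $H$ vanishes identically and there is nothing to prove. Otherwise, $\ln H$ is convex and non-decreasing. Its secant slope between $0$ and any non-zero $t\le\delta/\tau$ thus lies between $0$ and

$$
\Gamma:=\big\lceil(\tau/\delta)\,\nu\ln(11/\mu)\big\rceil .
$$

Since $1/\Gamma\le\delta/\tau$, the lemma follows. ∎

## Appendix C. Proof of Theorem 9

Choose $\delta$ as in the proof of Theorem 8. By Lemmas 2 and 7, it suffices to compute $\tilde r$ or $\tilde J(1)$, respectively. We let $\tilde{\mathcal L}$ act on non-symmetric families too. This does not change its spectral radius, since the Cauchy–Schwarz inequality gives $\|\tilde{\mathcal L}^jQ\|\le\|Q\|\,\|\tilde{\mathcal L}^jI\|$ for the maximum over $u$ of the spectral norm.

Each column of $\Phi$ contains at most $\Delta^\tau$ monomials. Therefore

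$$
\Phi^TQ\Phi=\sum_\omega c_\omega\,\phi_\omega\,Q_{k_\omega l_\omega}E_{i_\omega j_\omega}
$$

with at most $n^2\Delta^{2\tau}$ terms. Here $c_\omega$ is a constant, $E_{ij}$ is a matrix unit, and $\phi_\omega$ is a monomial involving a set $T_\omega$ of at most $2d\tau$ channels. For each assignment $a$ of states to $T_\omega$, define

$$
U_{\omega,a}(u)=\mathbf 1[u_{T_\omega}=a]\,E_{i_\omega j_\omega},\qquad V_{\omega,a}(Q)=c_\omega\,\tilde{\mathbb E}_{u'}\big[\phi_\omega\,Q_{k_\omega l_\omega}(\sigma(\tau))\big],
$$

where $u'$ is any mode that extends $a$. The choice of $u'$ is irrelevant, because the other channels enter only through their end points, which have the laws $\pi_e$.

We have thus factorized $\tilde{\mathcal L}=\sum_{\omega,a}U_{\omega,a}V_{\omega,a}=:UV$. Its non-zero eigenvalues are those of the matrix $VU$. Since $|S_e|\le1/\eta$, this matrix has order at most $n^2(\Delta\eta^{-d})^{2\tau}$. Each of its entries is a constant times a product of single-channel expectations. Each such expectation is obtained by multiplying $O(\tau)$ matrices of order $|S_e|$. This gives $\tilde r$.

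For the second task we have $\tilde r<1$, and

$$
\tilde Q_1=\tilde W+U(I-VU)^{-1}V\tilde W .
$$

Expanding $\Psi$ in the same way expresses $\tilde W$ through explicit monomials of degree at most $2d\tau$. Hence $\tilde J(1)$ is obtained from single-channel expectations and one linear system.

The total time is $(\Delta\eta^{-d})^{O(\tau)}$ times a polynomial in the input size. Both claims follow from $\tau=O(b\log(2m/\delta))$. ∎

## Appendix D. Proof of Theorem 10

*Claim 1.* Counting the perfect matchings of a 3-regular graph is #P-hard [18]. Take such a graph on the vertices $1,\dots,\ell$, with $m$ edges and $p$ perfect matchings. Give each edge a channel with states $\pm1$ that flips with probability $\frac14$. Then $\psi_e(k)=2^{-k}$, so $b=2$ and $\eta=\frac14$ are admissible. In stationarity, $\mathbb E\sigma_e(j)=0$ and $\mathbb E\sigma_e(j)\sigma_e(k)=2^{-|j-k|}$. Define

$$
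a_k(u)=\sum_{e=\{j,k\}}2^{\max(k-j,0)}u_e,\qquad h=\prod_{k=1}^\ell a_k(\sigma(k)),
$$

where the sum runs over the edges at vertex $k$.

In the expansion of $h$, every vertex selects an incident edge. An edge selected once contributes a factor $0$ to the expectation, and an edge selected twice contributes a factor $1$. Thus $\mathbb Eh=p$. Also $|h|\le h_0:=(3\cdot2^\ell)^\ell$.

For an integer $1\le t\le h_0$, put $M=2h_0^2$ and $g=1/(M+t-\frac12)$. Then

$$
\mathbb E(M+h)^2-g^{-2}=2M\big(p-t+\tfrac12\big)+\Big(\mathbb Eh^2-\big(t-\tfrac12\big)^2\Big).
$$

The first term has modulus at least $M$, and the second at most $M/2$. Since $g\ge1/(2M)$, the number $\beta=g^2\,\mathbb E(M+h)^2$ is at least $1+1/(8M)$ if $p\ge t$. It is at most $1-1/(8M)$ otherwise.

Build a ring of $N=\ell+\lceil\log_2(64mM)\rceil$ agents with two states each. In every step, agent $k$ multiplies its state by a matrix $A^{(k)}$ and passes the result on as the new state of the next agent. Take

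$$
A^{(k)}=\begin{bmatrix}a_k(\sigma)&0\\0&1\end{bmatrix}\quad(k\le\ell),\qquad A^{(\ell+1)}=g\begin{bmatrix}1&M\\1&M\end{bmatrix},
$$

and $A^{(k)}=I$ for all other $k$. The description has polynomial size, and $\Delta\le6$.

In its $i$th round trip, the vector $(1,1)^T$ started at agent 1 is multiplied by $g(M+h_i)$, where $h_i$ is $h$ shifted in time by $(i-1)N$. Any unit vector started at any agent becomes a bounded multiple of this vector at agent 1 within $2N$ steps. By stationarity,

$$
\rho^N=\lim_{j\to\infty}\Big(\mathbb E\prod_{i=1}^jg^2(M+h_i)^2\Big)^{1/j}.
$$

The time windows of consecutive $h_i$ are more than $N-\ell$ steps apart. Given the earlier windows, the law of the next one is therefore within the factors $(1\pm2^{\ell-N})^m$ of its stationary law. It follows that $|\rho^N/\beta-1|\le1/(32M)$. Hence $\rho<1$ if and only if $p<t$. Bisection over $t$ determines $p$ with polynomially many stability tests.

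*Claim 2.* We use the quasi-linear PCP theorem [19], followed by the reduction to bounded occurrence of [20]. They give constants $\gamma_0>0$ and $\Delta_0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $\ell\le s(\log s)^{O(1)}$ clauses. In the image, each variable occurs in at most $\Delta_0$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment violates at least $\gamma_0\ell$ clauses of the image.

Give each of the $m\le3\ell$ variables a channel with states $0,1$ that flips with probability $\eta=1/(C\ell)$, where $C\ge6$ is a constant. Since $\psi_e(k)=(1-2\eta)^k$, Assumption 1 holds for a power of two $b\in[C\ell,2C\ell]$. Form a ring of $\ell$ scalar agents as above. The gain of agent $k$ is the number of currently true literals in clause $k$, which has degree one.

If the formula is satisfiable, the channels may remain at a satisfying assignment, where all gains are at least $1$. Thus $\rho\ge(1-\eta)^m\ge\frac12$.

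Otherwise, the assignment at the start of any round trip violates at least $\gamma_0\ell$ clauses. The product of the gains in that round vanishes unless at least $f=\gamma_0\ell/\Delta_0$ flips occur during it. The product never exceeds $3^\ell$. The numbers of flips in different rounds are independent and binomial, with mean at most $3\ell/C$. For large $C$, Chernoff's bound shows that $f$ or more flips have probability at most $(3e\ell/(Cf))^f$. Consequently,

$$
\rho\le9\Big(\frac{3e\Delta_0}{C\gamma_0}\Big)^{\gamma_0/\Delta_0}\le\frac1{16}
$$

for a sufficiently large constant $C$.

An approximation within a factor $2$ separates the two cases. The input size is polynomial in $\ell$, and $b=O(\ell)$. The stated running time would therefore decide 3-SAT in time $2^{O(\ell^{1-c}\log\ell)}=2^{o(s)}$. ∎
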